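# A Short Proof of the Minimality of the Uncertainty Measure $AU$ for the Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmanec proved that the maximum-entropy measure $AU$ is the smallest uncertainty measure for the Dempster-Shafer Theory that obeys his axioms. His proof rests on Forte's characterization of the Shannon entropy and on Dempster's allocation theorem. A short proof using neither result is given here. It consists of one random shuffle and one exchange of mass, and it does not need two of the axioms. A further short argument shows that $AU$ is the only measure satisfying all the axioms, which answers the question Harmanec left open.

## 1 Introduction

In the Dempster-Shafer Theory (DST), the measure $AU$ assigns to a belief function the largest Shannon entropy of a probability distribution dominating it [6]. Harmanec [5] listed requirements (R0)–(R8) for a measure of uncertainty and showed that $AU\le\mathcal U$ for every measure $\mathcal U$ that meets them.

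Most of the work in his proof is done by two quoted theorems. Dempster's theorem [2] obtains every dominating distribution by allocating the masses of the focal elements to their points. Forte's theorem [3], a relative of the Aczél–Forte–Ng theorem [1], identifies $\mathcal U$ on probability distributions. The second ingredient is the harder one. Jakšić's exposition of this kind of characterization takes eight steps [7, Section 3.4.2]. Müller and Pastena [11] derive a version from a majorization theorem, which in turn rests on the Klimesh–Turgut criterion for catalysis. Li, Chen and Asoodeh [8] derive a version from a coding theorem, assuming also that applying a function cannot increase uncertainty.

Minimality needs less than either quoted theorem. It needs only a lower bound on probability distributions (Theorem 2) and only one good allocation (Theorem 3). I prove both directly, without functional equations, majorization, or any matching or duality theorem. Minimality (Theorem 5) then takes one line, and it uses neither continuity (R2) nor the normalization (R8). Theorems 4 and 6, on existence and uniqueness, complete the picture but play no part in that proof.

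Several ideas are borrowed. The inequality of Theorem 2 follows from [1], so only its proof is offered as new. The closest argument I know is in [8, Theorem 3 and Remark 2], where fair bits are encoded into dependent letters with a prescribed marginal distribution, using a normal approximation and majorization. I use instead words of fixed composition, as in [12], and the rounding of systematic sampling [9]. Adjoining an auxiliary system whose uncertainty cancels is a known device; see [11]. The level sets in Theorem 3 are familiar from lexicographically optimal bases [4] and from the computation of $AU$ [10]. Theorem 6 adapts Shannon's typical-set argument [13].

## 2 Notation and Basic Definitions

All frames of discernment are finite and non-empty, and logarithms are to base 2. A *basic probability assignment* $m$ on a frame $X$ is a probability distribution on the non-empty subsets of $X$. It is convenient to regard $m$ as the law of a *random set* $R$, so that
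$$m(A)=\Pr(R=A),\qquad Bel(A)=\Pr(R\subseteq A).$$
Sets with $m(A)>0$ are *focal elements*. A distribution $p$ on $X$ *dominates* $Bel$ if $p(A)\ge Bel(A)$ for all $A\subseteq X$.

A random element $Y$ of $X$ is identified with the random set $\{Y\}$. A *selection* of $R$ is a random element $Y$, jointly distributed with $R$, such that $Y\in R$. The law of a selection dominates $Bel$, because $R\subseteq A$ implies $Y\in A$. Events of probability zero are ignored throughout.

If $Y$ has law $p$, its Shannon entropy is $H(Y)=H(p)=-\sum_x p_x\log p_x$, with $0\log0=0$. The function $-u\log u$ is continuous and strictly concave on $[0,1]$. Beyond this, the minimality proof uses two textbook facts.

- *Gibbs' inequality.* For distributions $p$ and $q$ on $X$, we have $H(p)\le-\sum_x p_x\log q_x$. The right side may be $+\infty$.
- *Stirling's estimate.* For fixed $N$, uniformly over non-negative integers $k_1,\dots,k_N$ with sum $n$,
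$$\log\frac{n!}{k_1!\cdots k_N!}=nH\!\left(\frac{k_1}{n},\dots,\frac{k_N}{n}\right)+O(\log n).$$

## 3 Axioms for a Measure of Uncertainty

These are the requirements of [5], in the language of random sets.

**(R0) Functionality.** $\mathcal U$ assigns a real number to every basic probability assignment on every frame. Its value at the law of $R$ is written $\mathcal U(R)$.

**(R1) Label Independency.** $\mathcal U$ is invariant under bijections between frames.

**(R2) Continuity.** When mass is moved from one non-empty set to another, $\mathcal U$ is a continuous function of the amount moved.

**(R3) Expansibility.** Adding an unused point to the frame leaves $\mathcal U$ unchanged.

**(R4) Subadditivity.** If $R$ is a random subset of $X_1\times X_2$ with coordinate projections $R_1$ and $R_2$, then $\mathcal U(R)\le\mathcal U(R_1)+\mathcal U(R_2)$.

**(R5) Additivity.** If $R_1$ and $R_2$ are independent, then $\mathcal U(R_1\times R_2)=\mathcal U(R_1)+\mathcal U(R_2)$.

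**(R6) Monotone Dispensability.** Moving some or all of the mass of a set to a superset does not decrease $\mathcal U$.

**(R7) Probabilistic Normalization.** A uniformly random element of $\{0,1\}$ has uncertainty 1.

**(R8) Nonspecificity Normalization.** The constant set $\{0,1\}$ has uncertainty 1.

In [5], (R4) and (R5) are stated for two distinct partitions such that each block of one meets each block of the other in a single point. These are the rows and columns of a product. Distinctness excludes only the one-point frame, which (R3) allows us to enlarge.

## 4 Two Implications of the Requirements

Requirement (R0) is assumed from now on.

**Theorem 1** *If $\mathcal U$ satisfies (R6), and $R\subseteq R'$ are jointly distributed random subsets of $X$, then $\mathcal U(R)\le\mathcal U(R')$.*

**Proof.** Replace $R$ by $R'$ on the events $\{R=A,\ R'=B\}$, one event at a time. Each of these finitely many steps moves mass from a set $A$ to a set $B\supseteq A$. $\blacksquare$

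Three observations prepare the next theorem. By (R1) and (R3), an injective map between frames preserves $\mathcal U$. By (R5), the uncertainty of a constant element then equals twice itself, so it is 0. By (R5) and (R7), a uniformly random element of $\{0,1\}^\ell$ has uncertainty $\ell$.

The idea is to write about $nH(Y)$ fair bits as a word of length $n$ with the right letter frequencies, and then to shuffle the word. Every letter is now distributed as $Y$, yet anyone who knows the shuffle can recover the bits.

**Theorem 2** *If $\mathcal U$ satisfies (R1), (R3), (R4), (R5) and (R7), then $\mathcal U(Y)\ge H(Y)$ for every random element $Y$.*

**Proof.** Let $Y$ have law $p$ on $X=\{1,\dots,N\}$, and let $n\ge1$. First round the vector $np$ without bias. Put $F_i=p_1+\dots+p_i$ and $F_0=0$, take $\theta$ uniform on $[0,1)$, and set
$$k_i=\lfloor nF_i+\theta\rfloor-\lfloor nF_{i-1}+\theta\rfloor .$$
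The $k_i$ are non-negative integers with sum $n$, and $|k_i-np_i|<1$. Since $\mathbb E\lfloor t+\theta\rfloor=t$ for all real $t$, we have $\mathbb E\,k_i=np_i$.

Let $T_k\subseteq X^n$ be the set of words in which each letter $i$ occurs $k_i$ times. Let $\ell$ be the minimum of $\lfloor\log|T_k|\rfloor$ over the possible values of $k$. Stirling's estimate and the continuity of $H$ give $\ell/n\to H(p)$ as $n\to\infty$. For each possible $k$, fix an injection $c_k:\{0,1\}^\ell\to T_k$.

Take $W$ uniform on $\{0,1\}^\ell$ and a uniform permutation $\sigma$ of the $n$ positions, with $W$, $\sigma$ and $k$ independent. Let $Z=(Z_1,\dots,Z_n)$ be the word $c_k(W)$ rearranged by $\sigma$. Given $k$ and $W$, the letter $Z_j$ equals $i$ with probability $k_i/n$. Hence every $Z_j$ has law $p$.

The pair $S=(k,\sigma)$ takes finitely many values and is independent of $W$, and the map $(W,S)\mapsto(Z,S)$ is injective. By additivity and repeated subadditivity,
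$$\ell+\mathcal U(S)=\mathcal U(W,S)=\mathcal U(Z,S)\le n\,\mathcal U(Y)+\mathcal U(S).$$
Cancel $\mathcal U(S)$, divide by $n$, and let $n\to\infty$. $\blacksquare$

## 5 Minimality of the Measure $AU$

**Definition 1** *[6] For a random set $R$ with law $m$ and belief function $Bel$,*
$$AU(R)=AU(m)=\max\{H(p)\mid p\text{ dominates }Bel\}.$$

The next theorem takes the place of Dempster's.

**Theorem 3** *Every random set $R$ has a selection $Y$ with $H(Y)=AU(R)$, whose law $q$ satisfies*
$$q_x\ge q_Y\quad\text{for all }x\in R.\tag{1}$$

**Proof.** The joint laws of $R$ and a selection form a non-empty compact set, so there is a selection $Y$ of largest entropy. Let $q$ be its law.

Suppose that $\Pr(R=A,\,Y=y)>0$ and that $q_x<q_y$ for some $x\in A$. Move a small amount of probability from the outcome $(A,y)$ to $(A,x)$. The result is again a selection of $R$. The move brings $q_x$ and $q_y$ closer while preserving their sum, so it increases the entropy by strict concavity. This contradiction proves (1).

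Now let $p$ dominate $Bel$, and put $L_t=\{x\mid-\log q_x\le t\}$ for $t\ge0$. By (1), $Y\in L_t$ implies $R\subseteq L_t$. Therefore
$$q(L_t)\le Bel(L_t)\le p(L_t).$$
Apply Gibbs' inequality, and write each expectation of $-\log q_x$ as the integral of its tail probabilities:
$$H(p)\le-\sum_xp_x\log q_x=\int_0^\infty\!\big(1-p(L_t)\big)\,dt\le\int_0^\infty\!\big(1-q(L_t)\big)\,dt=H(q).$$
Since $q$ itself dominates $Bel$, we get $H(q)=AU(R)$. $\blacksquare$

To be the smallest admissible measure, $AU$ must itself be admissible. This is known [5, 6], and Theorem 3 makes it quick to check.

**Theorem 4** *The measure $AU$ satisfies (R0)–(R8).*

**Proof.** By Theorem 3, $AU(R)$ is the largest entropy of a selection of $R$. This gives (R0), (R1), (R3), (R7) and (R8). Moving mass to a superset increases no value of $Bel$, which gives (R6).

If $(Y_1,Y_2)$ is a selection of $R\subseteq X_1\times X_2$, then $Y_i$ is a selection of the projection $R_i$. So (R4) follows from $H(Y_1,Y_2)\le H(Y_1)+H(Y_2)$. For the reverse inequality in (R5), choose optimal selections with the pairs $(R_1,Y_1)$ and $(R_2,Y_2)$ independent. Then $(Y_1,Y_2)$ is a selection of $R_1\times R_2$ with entropy $AU(R_1)+AU(R_2)$.

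Finally, two assignments that differ by a transfer of mass $\delta$ are the laws of random sets with $\Pr(R\ne R')\le\delta$. A selection of either becomes a selection of the other after a change on that event, which alters each probability in its law by at most $\delta$. Uniform continuity of $H$ on the simplex gives (R2). $\blacksquare$

The following is the main theorem of [5] (Theorem 7 there), with (R2) and (R8) removed from the hypotheses.

**Theorem 5** *If $\mathcal U$ satisfies (R0), (R1) and (R3)–(R7), then*
$$AU(m)\le\mathcal U(m)$$
*for every basic probability assignment $m$ on every finite frame.*

**Proof.** Let $R$ have law $m$, and let $Y$ be the selection from Theorem 3. By Theorems 3, 2 and 1, in that order,
$$AU(R)=H(Y)\le\mathcal U(Y)\le\mathcal U(R).\qquad\blacksquare$$

## 6 Uniqueness of the Measure $AU$

The two unused requirements force the opposite inequality. Whether they do was left open in [5], and I know of no earlier proof.

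**Theorem 6** *If $\mathcal U$ satisfies (R0)–(R8), then $\mathcal U=AU$.*

**Proof.** By Theorem 5, it suffices to show that $\mathcal U(R)\le AU(R)$ for every random subset $R$ of a frame $X$. Take $Y$ and $q$ from Theorem 3. Let $(R_1,Y_1),\dots,(R_n,Y_n)$ be independent copies of $(R,Y)$, and put $B=R_1\times\dots\times R_n$. Fix $\varepsilon>0$, and set
$$a=\lceil n(H(q)+\varepsilon)\rceil,\qquad T=\{x\in X^n\mid q_{x_1}\cdots q_{x_n}\ge2^{-a}\}.$$
Then $|T|\le2^a$. Let $E_n$ be the event $(Y_1,\dots,Y_n)\in T$. The variables $-\log q_{Y_i}$ have mean $H(q)$, so $\Pr(E_n)\to1$ by the weak law of large numbers. By (1), $B\subseteq T$ on $E_n$.

Put $b=n|X|$, so that $|X|^n\le2^b$. Choose an injection $\varphi:X^n\to\{0,1\}^{a+b}$ whose last $b$ coordinates vanish on $T$. Let $D_n$ be the random set equal to $\{0\}$ on $E_n$ and to $\{0,1\}$ otherwise. A constant element has uncertainty 0, so (R2) gives $\mathcal U(D_n)\to0$.

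Each of the first $a$ coordinate projections of $\varphi(B)$ is contained in $\{0,1\}$, and each of the last $b$ is contained in $D_n$. Hence (R5), (R4), Theorem 1 and (R8) yield
$$n\,\mathcal U(R)=\mathcal U(B)=\mathcal U(\varphi(B))\le a+n|X|\,\mathcal U(D_n).$$
Dividing by $n$ and letting $n\to\infty$ gives $\mathcal U(R)\le H(q)+\varepsilon=AU(R)+\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. $\blacksquare$

## 7 Conclusion

The minimality of $AU$ comes from two elementary facts. A random set has a selection whose entropy is $AU$, and shuffling a word shows that no admissible measure falls below the Shannon entropy.

With all the requirements in force, $AU$ is the only admissible measure. Continuity, although unnecessary for minimality, cannot be omitted from this last statement. The logarithm of the size of the union of the focal elements satisfies every other requirement, and it differs from $AU$ on the distribution $(1/3,2/3)$.

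## References

[1] J. Aczél, B. Forte, and C. T. Ng. Why the Shannon and Hartley entropies are 'natural'. *Advances in Applied Probability*, 6(1):131–146, 1974.

[2] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38(2):325–339, 1967.

[3] B. Forte. Why Shannon's entropy. In *Symposia Mathematica*, volume XV, pages 137–152. Academic Press, 1975.

[4] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

[5] D. Harmanec. Toward a characterization of uncertainty measure for the Dempster-Shafer theory. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 255–261, 1995.

[6] D. Harmanec and G. J. Klir. Measuring total uncertainty in Dempster-Shafer theory: A novel approach. *International Journal of General Systems*, 22(4):405–419, 1994.

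[7] V. Jakšić. Lectures on entropy. Part I. arXiv:1806.07249, 2018.

[8] C. T. Li, J. Chen, and S. Asoodeh. Lossless source coding with marginal distribution constraint. arXiv:2611.07156, 2026.

[9] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354, 1949.

[10] A. Meyerowitz, F. Richman, and E. Walker. Calculating maximum-entropy probability densities for belief functions. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2(4):377–389, 1994.

[11] M. P. Müller and M. Pastena. A generalization of majorization that characterizes Shannon entropy. arXiv:1507.06900, 2015.

[12] P. Schulte and G. Böcherer. Constant composition distribution matching. *IEEE Transactions on Information Theory*, 62(1):430–434, 2016.

[13] C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 27:379–423, 623–656, 1948.
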